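# Nearly Parametric Error Estimates for the Kernel Gain Function Approximation in the Feedback Particle Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gain function of the feedback particle filter is the gradient of the solution of a probability-weighted Poisson equation, and it has to be computed from $N$ particles. For their kernel-based algorithm, Taghvaei, Mehta and Meyn stated a bias of order $\epsilon$ and a variance of order $N^{-1/2}\epsilon^{-1-d/4}$, which give the error $N^{-2/(d+8)}$. This paper shows that the bias has an expansion to every order in $\epsilon$, with a remainder that is controlled as the order grows. The expansion leads to a new gain formula, a fixed linear combination of outputs of the same algorithm. Its error is $N^{-1/2}$ times a power of $\log N$, in every dimension. The result holds on the whole of $\mathbb R^d$, for a class of smooth densities that includes Gaussian mixtures. A lower bound shows that no algorithm can dispense with a logarithmic factor.

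## I. Introduction

The subject of this paper is the accuracy of the kernel-based algorithm [1], [2] for the gain function of the feedback particle filter (FPF). The underlying model is

$$\text{Signal:}\quad dX_t=a(X_t)\,dt+dB_t,\qquad\qquad \text{Observation:}\quad dZ_t=h(X_t)\,dt+dW_t,$$

with state $X_t\in\mathbb R^d$, a scalar observation, and independent standard Wiener processes $B,W$. The FPF [3] represents the posterior by particles that follow

$$\text{FPF:}\quad dX^i_t=a(X^i_t)\,dt+dB^i_t+\mathsf K_t(X^i_t)\circ\Big(dZ_t-\frac{h(X^i_t)+\hat h_t}{2}\,dt\Big).$$

At a fixed time, let $\rho$ be the conditional density of a particle and $\hat h=\int h\rho\,dx$. The gain is determined by

$$\text{PDE:}\quad -\Delta_\rho\phi:=-\frac1\rho\nabla\cdot(\rho\nabla\phi)=h-\hat h,\qquad\qquad\text{Gain function:}\quad \mathsf K=\nabla\phi. \tag{1}$$

The kernel-based algorithm replaces (1) by a fixed-point equation for a Markov matrix of diffusion map type [4], with bandwidth $\epsilon$. The main theorem of [2] gives a bias $O(\epsilon)$ and a variance $O(N^{-1/2}\epsilon^{-1-d/4})$, with a sketch of proof. The journal version [5] proves that both errors vanish in the appropriate limits when $\log\rho$ is a bounded smooth perturbation of a quadratic. It conjectures an extension to convolutions of a Gaussian with a compactly supported density [5, Remark 2.1].

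Several related rates are known. On compact manifolds, graph Laplacian eigenfunctions converge in $H^1$ at the rate $N^{-2/(d+4)}$, up to logarithms [6], and plug-in estimators attain the minimax rates for Hölder densities [7]. On the torus, Sinkhorn normalization reduces the bias [8]. A reproducing kernel estimator of eigenspaces has the dimension-free rate $N^{-1/4}$ under a source condition [9]. For the scalar FPF, a Hermite–Galerkin method has sampling error $N^{-s/(2s+1)}$ for the flux $\rho\mathsf K$ when $\rho\in H^s$ [10].

The contributions of this paper are the following.

1. The bias is expanded to all orders. A new gain formula (G3) has bias $O(\epsilon^m)$ for any prescribed $m$. For smooth $h$, this covers the densities proposed in [5].
2. With a saturation of the gain, the variance is $N^{-1/2}\epsilon^{-d/4}$ up to logarithms, uniformly for $m\le 2\log N$.
3. With $m\approx\log N$, the total error is $N^{-1/2}(\log N)^{O(1)}$. No algorithm achieves $o(\sqrt{\log N/N})$ uniformly on the same class.

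The price is that $\rho$ and $h$ must be smoother than in [2].

Formula (G3) is a Richardson extrapolation, a classical device in kernel estimation [11]. It has recently been applied to entropic self-transport and its generators [12], and, with growing order, to deterministic Chernoff approximations [13]. The work here is to justify an extrapolation of growing order for the solution of a random equation on an unbounded domain.

The assumptions appear in Sec. II, the algorithm in Sec. III, and the results in Sec. IV. Their proofs are in the Appendix.

**Notation.** $\|\cdot\|_2$ is the norm of $L^2(\rho)$, and $H^1_0$ is the zero-mean subspace of $H^1(\rho)$. $B(x,a)$ is an open ball and $B_a=B(0,a)$. Convolution of a function or measure with $g_s(x)=(4\pi s)^{-d/2}e^{-|x|^2/4s}$ is denoted $G_s$. A density is identified with its measure.

## II. Preliminaries

### A. Problem Statement

The data are independent samples $X^1,\dots,X^N$ from an unknown density $\rho=e^{-V}$, and the values $h(X^i)$. The goal is to approximate $\mathsf K$. Errors are measured both in $L^2(\rho)$ and at the particles, through

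$$\|f\|_N^2:=\mathsf E\Big[\int|f|^2\rho\,dx+\frac1N\sum_{i=1}^N|f(X^i)|^2\Big].$$

This norm dominates the quantity $\mathsf E\|f\|_2$ used in [2].

### B. Assumptions and Existence-Uniqueness

Let $V,h\in C^\infty(\mathbb R^d)$ and $M\ge1$.

**Assumption A1:** $\operatorname{Var}_\rho f\le M\|\nabla f\|_2^2$ for all $f\in H^1(\rho)$.

**Assumption A2:** For every $x$ and every multi-index $\alpha$,
$$|\partial^\alpha V(x)|+|\partial^\alpha h(x)|\le (M+|\alpha|+|x|)^{M(1+|\alpha|)}.$$

By (A1) and the Riesz representation theorem, (1) has a unique weak solution $\phi\in H^1_0$, and $\|\mathsf K\|_2\le\sqrt M\|h-\hat h\|_2$. A third assumption is used only for statements about the infinite-$N$ fixed point.

**Assumption A3:** $\|\nabla^2V\|\le M$ and $x\cdot\nabla V(x)\ge|x|^2/M-M$.

By the Lyapunov criterion recalled in Appendix C, (A3) implies (A1) with a larger $M$.

### C. Examples

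Polynomial observation functions satisfy (A2). So do mixtures of Gaussians whose means and positive definite covariances lie in a compact set. Indeed, $|V|\le C(1+|x|^2)$. For complex $z$ with $|z|\le c/(1+|x|)$, the ratio of the values at $x+z$ and $x$ is within $1/2$ of $1$ for each component, hence for the mixture. Cauchy's estimate gives $|\partial^\alpha V|\le\alpha!\,(C(1+|x|))^{|\alpha|}$ for $\alpha\neq0$.

(i) If $\rho$ is the convolution of $\mathcal N(0,\Sigma)$ with a compactly supported probability measure, then $\nabla V-\Sigma^{-1}x$ and $\nabla^2V$ are bounded, so (A1)–(A3) hold. This includes the numerical example of [2].

(ii) Every finite Gaussian mixture satisfies (A1)–(A2). For (A1), combine the Poincaré inequalities of the components $\rho_i$ with
$$\Big(\int f\rho_i-\int f\rho_j\Big)^2\int\min(\rho_i,\rho_j)\le2\operatorname{Var}_{\rho_i}f+2\operatorname{Var}_{\rho_j}f.$$

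(iii) Polynomial potentials with a spectral gap, such as the quartic double well, satisfy (A1)–(A2).

## III. Kernel-based Approximation

**Kernel-based method:** For a probability measure $\mu$, put

$$\nu=\frac{\mu}{\sqrt{G_\epsilon\mu}},\qquad Tf=\frac{G_\epsilon(f\nu)}{G_\epsilon\nu},\qquad \pi=(G_\epsilon\nu)\,\nu. \tag{2}$$

The Markov operator $T$ is reversible for $\pi$. The choices $\mu=\rho$ and $\mu=\frac1N\sum_i\delta_{X^i}$ give the operators $T_\epsilon$ and $T_\epsilon^{(N)}$ of [2]. Differentiation gives

$$\nabla Tf(x)=\frac1{2\epsilon}\operatorname{Cov}(Y,f(Y)),\qquad Y\sim T(x,\cdot). \tag{3}$$

Let $\hat h_\epsilon$ be the mean of $h$ under the invariant law of $T_\epsilon$, as in [5]. The two approximations of (1) are

$$\text{Kernel approx:}\quad\phi_\epsilon=T_\epsilon\phi_\epsilon+\epsilon(h-\hat h_\epsilon),$$

$$\text{Empirical approx:}\quad\Phi=\epsilon\sum_{n=0}^{L-1}(T^{(N)}_\epsilon)^nh,\qquad L=\lceil\epsilon^{-1}\log^2N\rceil .$$

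Up to an additive constant, $\Phi$ is the result of $L$ iterations of [2, Algorithm 1] started from zero. The gain formula of [2] is

$$\text{(G2)}\qquad \mathsf K_\epsilon=\nabla T_\epsilon(\phi_\epsilon+\epsilon h),\qquad \mathsf K^{(N)}_\epsilon=\nabla T^{(N)}_\epsilon(\Phi+\epsilon h).$$

**Extrapolation:** For $1\le j\le m$, define

$$w_j=\prod_{i\le m,\ i\ne j}\frac{i^2}{i^2-j^2}=\frac{2(-1)^{j-1}(m!)^2}{(m-j)!\,(m+j)!}.$$

By this formula and Lagrange interpolation,

$$|w_j|\le2,\qquad\sum_{j=1}^m w_jP(j^2\epsilon)=P(0)\quad\text{for every polynomial }P\text{ of degree}<m. \tag{4}$$

The bound on the weights is the reason for using the bandwidths $j^2\epsilon$. With the bandwidths $j\epsilon$, their absolute sum would be $2^m-1$.

Let $\Pi_\kappa$ be the projection onto the closed ball of radius $\kappa$, with $\Pi_\infty$ the identity. The new formula is

$$\text{(G3)}\qquad \mathsf K_{\epsilon,m}=\sum_{j=1}^mw_j\mathsf K_{j^2\epsilon},\qquad \mathsf K^{(N)}_{\epsilon,m}=\Pi_\kappa\Big(\sum_{j=1}^mw_j\mathsf K^{(N)}_{j^2\epsilon}\Big).$$

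For $m=1$ and $\kappa=\infty$ it reduces to (G2).

**Numerical Algorithm:**

(i) Form the Markov matrix for each of the bandwidths $\epsilon,4\epsilon,\dots,m^2\epsilon$, using the same particles.

(ii) For each bandwidth, run the corresponding $L$ iterations and evaluate (G2) by (3).

(iii) Combine the $m$ results by (G3).

## IV. Error Analysis

Constants depend only on $M$ and $d$, unless a subscript indicates more. The finite-$N$ estimates hold in the range

$$N\ge N_0,\qquad1\le m\le2\log N,\qquad N^{-2/d}\le\epsilon\le(\log N)^{-p},\qquad(\log N)^p\le\kappa\le\infty, \tag{5}$$

where $p$ and $N_0$ are sufficiently large constants.

**Theorem 1.** Assume (A1)–(A3). For small $\epsilon$, the function $\phi_\epsilon$ exists in $L^2$ of the invariant law and is unique up to a constant. Moreover:

1. *(Bias)* There are vector fields $\mathsf K^{[k]}\in L^2(\rho)$ such that, for every $m\ge1$, as $\epsilon\downarrow0$,
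$$\Big\|\mathsf K_\epsilon-\mathsf K-\sum_{k=1}^{m-1}\epsilon^k\mathsf K^{[k]}\Big\|_2\le C_m\epsilon^m,\qquad\|\mathsf K_{\epsilon,m}-\mathsf K\|_2\le C_m\epsilon^m .$$
If $m=\lfloor\epsilon^{-1/p}\rfloor$ and $\epsilon$ is small, then $\|\mathsf K_{\epsilon,m}-\mathsf K\|_2\le\exp(-c\,\epsilon^{-1/p})$.

2. *(Variance)* In the range (5),
$$\|\mathsf K^{(N)}_{\epsilon,m}-\mathsf K_{\epsilon,m}\|_N\le\min\{\kappa,\epsilon^{-1}\}\,\frac{(\log N)^p}{N^{1/2}\epsilon^{d/4}}.$$

The choice $\kappa=\infty$ gives the variance exponent $1+d/4$ of [2], and $\kappa=(\log N)^p$ lowers it to $d/4$. The total error can be estimated without (A3).

**Theorem 2.** Assume (A1)–(A2).

1. In the range (5),
$$\|\mathsf K^{(N)}_{\epsilon,m}-\mathsf K\|_N\le\big(\epsilon(\log N)^p\big)^m+\min\{\kappa,\epsilon^{-1}\}\,\frac{(\log N)^p}{N^{1/2}\epsilon^{d/4}}. \tag{6}$$

2. Let $m=\lceil\log N\rceil$, $\epsilon=e^{-1}(\log N)^{-p}$ and $\kappa=\infty$. Then, for $N\ge N_0$,
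$$\|\mathsf K^{(N)}_{\epsilon,m}-\mathsf K\|_N\le C\,\frac{(\log N)^{p(2+d/4)}}{\sqrt N}. \tag{7}$$

With the parameters of (7), computing the gain at all particles takes $N^2(\log N)^{O(1)}$ operations.

**Remark 1.** The proof of (6) uses (A2) only for $|\alpha|\le4m$. For fixed $m$, it therefore suffices that these derivatives grow polynomially. The choices $\epsilon=N^{-2/(4m+d)}$ and $\kappa=(\log N)^p$ then give the error $N^{-2m/(4m+d)}$, up to logarithms. For $m=1$ this is the exponent found for eigenfunctions in [6]. Every $m\ge2$ is faster.

### A. Difference between (G2) and (G3)

Smoothness alone does not improve the bias of (G2). For $\rho=\mathcal N(0,1)$ and $h(x)=x$, the Gaussian calculation in [2] gives $T_\epsilon x=(1-\delta_\epsilon)x$ with $\delta_\epsilon=\epsilon(1+4\epsilon)/(1+3\epsilon+4\epsilon^2)$. Here $\mathsf K=1$, and

$$\mathsf K_\epsilon=\frac{\epsilon}{\delta_\epsilon}-\epsilon\delta_\epsilon=1-\epsilon+7\epsilon^2+O(\epsilon^3),\qquad\mathsf K_{\epsilon,2}=1-28\epsilon^2+O(\epsilon^3).$$

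### B. Lower Bound

**Proposition 1.** Let $h(x)=x_1$ and let $M$ be large enough, depending on $d$. For all large $N$ and every estimator $\hat{\mathsf K}$, there is a density satisfying (A1)–(A3) for which
$$\mathsf E\|\hat{\mathsf K}-\mathsf K\|_2\ge c\sqrt{\log N/N}.$$

Thus (7) is optimal up to the power of the logarithm. That power is not determined here. The constants in the proofs are large, and no claim is made about performance at moderate $N$.

## References

[1] A. Taghvaei and P. G. Mehta. Gain function approximation in the feedback particle filter. *IEEE CDC*, 2016.

[2] A. Taghvaei, P. G. Mehta and S. P. Meyn. Error estimates for the kernel gain function approximation in the feedback particle filter. arXiv:1612.05606.

[3] T. Yang, P. G. Mehta and S. P. Meyn. Feedback particle filter. *IEEE Trans. Automat. Control* 58, 2013.

[4] R. Coifman and S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.* 21, 2006.

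[5] A. Taghvaei, P. G. Mehta and S. P. Meyn. Diffusion map-based algorithm for gain function approximation in the feedback particle filter. *SIAM/ASA J. Uncertain. Quantif.* 8, 2020.

[6] N. García Trillos, C. Li and R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171.

[7] Y. Chaubet and V. Divol. Minimax spectral estimation of weighted Laplace operators. arXiv:2511.22694.

[8] C. Wormell and S. Reich. Spectral convergence of diffusion maps: improved error bounds and an alternative normalisation. arXiv:2006.02037.

[9] L. Pillaud-Vivien and F. Bach. Kernelized diffusion maps. arXiv:2302.06757.

[10] R. Wang, P. Sun and X. Luo. Error estimates of the gain approximation by Hermite–Galerkin method in feedback particle filter. arXiv:2604.02735.

[11] W. Schucany and J. Sommers. Improvement of kernel type density estimators. *J. Amer. Statist. Assoc.* 72, 1977.

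[12] Higher-order expansions and bias correction for entropic self-transport. arXiv:2612.51171.

[13] C. E. Koudjinan. (Super-)fast convergence rates for Chernoff approximations via centered differences and Richardson extrapolation. arXiv:2610.16094.

[14] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[15] L. Devroye and T. Wagner. Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.* 8, 1980.

[16] D. Gilbarg and N. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[17] D. Bakry, F. Barthe, P. Cattiaux and A. Guillin. A simple proof of the Poincaré inequality for a large class of probability measures. *Electron. Commun. Probab.* 13, 2008.

[18] Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.

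[19] M. Röckner and F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.* 185, 2001.

[20] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix

### A. Kernel-based Algorithm

**Conventions:** Let $\ell$ be a large parameter, and put $\Theta=(M+10\ell)^M$ and $\Lambda=\Theta^6$. Assume

$$1\le m\le\ell,\qquad e^{-\sqrt\ell}\le\epsilon\le\Lambda^{-13}. \tag{8}$$

By (A2), $|\partial^\alpha V|+|\partial^\alpha h|\le\Theta^{1+|\alpha|}$ on $B_{6\ell}$ for $|\alpha|\le4m$. Note also that $4m\le\Theta$.

The notation $x\lesssim y$ means $|x|\le C\ell^Cy$. The constants here, and in $O(\cdot)$ and $\asymp$, do not depend on $\ell,m,\epsilon,N$. A quantity of size $O(e^{-c\ell})$ is called *negligible* and is denoted $\mathsf n$. It stays negligible when multiplied by fixed powers of $\ell$ or $1/\epsilon$.

A Poincaré inequality implies exponential concentration of Lipschitz functions [14, Sec. 4.4]. Since $\rho(B_1)\ge c$ by (A2),

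$$\rho(B_a^c)\le Ce^{-ca}. \tag{9}$$

**Factorization:** For $\mu$ and $\nu$ as in (2), define

$$b=G_{\epsilon/2}\nu,\qquad Qf=\frac{G_{\epsilon/2}(f\nu)}b,\qquad Ru=\frac{G_{\epsilon/2}(bu)}{G_\epsilon\nu},\qquad S=QR.$$

Then $T=RQ$. The Markov operators $Q,R$ satisfy (3) with $1/\epsilon$ in place of $1/(2\epsilon)$. They are the two conditional expectations for the measure $g_{\epsilon/2}(x-z)b(z)\,\nu(dx)\,dz$, whose marginals are $\pi$ and $b^2$. Hence $R=Q^*$, so $0\le T\le I$ on $L^2(\pi)$ and $0\le S\le I$ on $L^2(b^2)$. The identity

$$g_{\epsilon/2}(x-z)\,g_{\epsilon/2}(x-z')=g_\epsilon(z-z')\,g_{\epsilon/4}\big(x-\tfrac{z+z'}2\big) \tag{10}$$

gives $b(z)^2Su(z)=\int J(z,z')u(z')\,dz'$, where

$$J(z,z')=b(z)b(z')\,g_\epsilon(z-z')\,F\big(\tfrac{z+z'}2\big),\qquad F=G_{\epsilon/4}\Big(\frac{\nu}{G_\epsilon\nu}\Big).$$

Thus $S$ has a Lebesgue density even when $\mu$ is empirical, and can be compared pointwise with its infinite-$N$ counterpart. A bar marks the objects built from $\mu=\rho$.

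**Lemma 1.** For every probability measure $\mu$, one has $F\le C$ and $b^2\le CG_{\epsilon/2}\mu$. If $\varsigma$ is any of $\mu$, $\nu$, $\nu/G_\epsilon\nu$ and $b\,dz$, and $s\in[\epsilon/4,\epsilon]$, then

$$\int_{|y-x|>a\sqrt\epsilon}(1+|y-x|)\,g_s(x-y)\,\varsigma(dy)\le C\epsilon^{-d/2}e^{-a^2/8}. \tag{11}$$

*Proof.* We use a covering argument from kernel regression [15]. Partition $\mathbb R^d$ into cubes $I$ of side $\sqrt\epsilon$. Any measure $\varsigma$ satisfies $G_\epsilon\varsigma\ge c\epsilon^{-d/2}\varsigma(I)$ on $I$, so $(\varsigma/G_\epsilon\varsigma)(I)\le C\epsilon^{d/2}$. Summing over cubes gives $G_s(\varsigma/G_\epsilon\varsigma)\le C$. This bounds $F$.

Cauchy–Schwarz gives $b^2\le G_{\epsilon/2}\mu\cdot G_{\epsilon/2}(\mu/G_\epsilon\mu)\le CG_{\epsilon/2}\mu$, and also $\nu(I)\le C$. Each of the four measures therefore has mass at most $C$ per cube. Summing over cubes proves (11). ∎

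### B. An Approximate Solution of Every Order

Define $[f]_{n,a}=\max_{|\alpha|\le n}\Lambda^{-|\alpha|}\sup_{B_a}|\partial^\alpha f|$.

**Lemma 2.** Let $2\le a\le5\ell$ and $n\le4m$. Let $f$ be bounded and smooth in $B_a$ and zero outside, and let $u\in H_0^1$ solve $-\Delta_\rho u=f-\hat f$, where $\hat f=\int f\rho$. Then $[u]_{n,a-1}\le\Lambda[f]_{n,a}$.

*Proof.* Normalize $[f]_{n,a}=1$. Interpolation between (A1) and $L^\infty$ contractivity gives
$$\|e^{t\Delta_\rho}(f-\hat f)\|_{L^\Theta(\rho)}\le2e^{-2t/(M\Theta)}.$$
Integrating in $t$ yields $\|u\|_{L^\Theta(\rho)}\le M\Theta$. Since $\rho\ge e^{-\Theta}$ on $B_a$, it follows that $\|u\|_{L^\Theta(B_a,dx)}\le eM\Theta$.

The function $u$ is smooth in $B_a$. We use the following interior estimate, a rescaling of [16, Theorems 8.17 and 8.32]. If $\tau|\nabla V|\le1$ on $B=B(x,\tau)$, then

$$|v(x)|+\tau|\nabla v(x)|\le C_d\Big[\Big(\frac1{|B|}\int_Bv^2\Big)^{1/2}+\tau^2\sup_B|\Delta_\rho v|\Big].$$

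Take $\tau=2C_d/\Lambda$. As $|B|^{-1/\Theta}\le C$, we get $|u|\le C\Theta\le\Lambda$ on $B_{a-\tau}$.

Suppose $j<n$ and $|\partial^\alpha u|\le\Lambda^{1+|\alpha|}$ on $B_{a-(j+1)\tau}$ for all $|\alpha|\le j$. For $|\alpha|=j$, differentiating the equation gives on that ball

$$|\Delta_\rho\partial^\alpha u|\le2\Lambda^j+d\sum_{i=1}^j\binom ji\Theta^{i+2}\Lambda^{j-i+2}\le2\Lambda^j+2dj\Theta^3\Lambda^{j+1}\le\Lambda^{j+2}.$$

The interior estimate yields $|\nabla\partial^\alpha u|\le\frac12\Lambda^{j+2}+2C_d^2\Lambda^{j+1}\le\Lambda^{j+2}$ on $B_{a-(j+2)\tau}$. Since $(n+1)\tau\le1$, induction completes the proof. ∎

**Lemma 3.** There are differential operators $A_k,A_k'$ on $B_{5\ell}$, independent of $\epsilon$, with $A_0=I$, $A_1=\sigma^2\Delta_\rho$ and $A_0'=\sigma^2\nabla$, where $\sigma^2=1-\mathsf n$. For $a\le5\ell$,

$$[A_kf]_{n-2k,a}\le\Lambda^{5k}[f]_{n,a}\quad(2k\le n\le4m),\qquad[A_k'f]_{0,a}\le\Lambda^{5k+3}[f]_{2k+1,a}\quad(k<2m).$$

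If $f$ is bounded on $\mathbb R^d$ and smooth in $B_{3\ell}$, then on $B_{2\ell}$

$$\Big|T_\epsilon f-\sum_{k<j}\epsilon^kA_kf\Big|\le(\Lambda^5\epsilon)^j[f]_{2j,3\ell}+\mathsf n\|f\|_\infty\qquad(1\le j\le2m), \tag{12}$$

$$\Big|\nabla T_\epsilon f-\sum_{k<j}\epsilon^kA'_kf\Big|\le\Lambda^3(\Lambda^5\epsilon)^j[f]_{2j+1,3\ell}+\mathsf n\|f\|_\infty\qquad(0\le j<2m). \tag{13}$$

*Proof.* Let $\xi,\xi'$ be independent standard Gaussian vectors, each conditioned to have norm at most $\Theta$. Put $\sigma^2=\mathsf E\xi_1^2$ and

$$\omega_0(t,x,\xi)=e^{V(x)-V(x+t\xi)}\big(\mathsf E_{\xi'}e^{V(x)-V(x+t\xi+t\xi')}\big)^{-1/2},\qquad\omega=\omega_0/\mathsf E\omega_0,$$

$$\mathcal T_tf=\mathsf E[\omega f(x+t\xi)],\qquad\mathcal T'_tf=\mathsf E\big[\omega\,(\xi-\mathsf E[\omega\xi])\,f(x+t\xi)\big].$$

Take $t=\sqrt{2\epsilon}$. The kernel of $\mathcal T_t$ is obtained from that of $T_\epsilon$ by cutting both Gaussian convolutions in (2) at distance $t\Theta$. By (11), the discarded parts are $O(\epsilon^{-d/2}e^{-\Theta^2/4})$, while the retained parts are at least $e^{-2\Theta}$. Hence, using (3), $T_\epsilon f$ and $\nabla T_\epsilon f$ differ on $B_{2\ell}$ from $\mathcal T_tf$ and $t^{-1}\mathcal T'_tf$ by at most $\mathsf n\|f\|_\infty$.

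For functions $H(t,x)$ on $\{|t|\le\Theta^{-4}\}\times B_{5\ell}$, the norm

$$\|H\|_*=\sum_{j+|\alpha|\le4m}\frac{\Theta^{-4(j+|\alpha|)}}{j!\,\alpha!}\sup|\partial_t^j\partial_x^\alpha H|$$

is submultiplicative. For $|v|\le2\Theta$, the function $V(x)-V(x+tv)$ is bounded by $C/\Theta$, and its derivatives of order $i\ge1$ by $2\Theta(C\Theta^2)^i$. Its norm is therefore $O(1/\Theta)$. The power series of the exponential, the inverse square root and the reciprocal now give, for every $\xi$,
$$\|\omega\|_*\le2,\qquad\|\omega\,(\xi_i-\mathsf E[\omega\xi_i])\|_*\le6\Theta .$$

A derivative of $H$ of order $i\le4m$ is at most $\Theta^{5i}\|H\|_*$. Let $j+|\alpha|\le n\le4m$ and $x+t\xi\in B_a$. By the Leibniz rule,

$$|\partial_t^j\partial_x^\alpha(Hf(x+t\xi))|\le(\Theta^5+\sqrt d\,\Theta\Lambda)^j(\Theta^5+\Lambda)^{|\alpha|}\|H\|_*[f]_{n,a}\le e\Lambda^{2j+|\alpha|}\|H\|_*[f]_{n,a}.$$

By the symmetry of $\xi$ and $\xi'$, $\mathcal T_t$ is even in $t$ and $\mathcal T_t'$ is odd. All the stated bounds follow from Taylor's theorem, with

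$$A_k=\frac{2^k}{(2k)!}\,\partial_t^{2k}\mathcal T_t\big|_{t=0},\qquad A_k'=\frac{2^k}{(2k+1)!}\,\partial_t^{2k+1}\mathcal T'_t\big|_{t=0}.$$

Finally, $\mathsf E\omega=1$ and $\omega=1-\frac t2\,\xi\cdot\nabla V+o(t)$ as $t\to0$. These identify $A_0$, $A_1$ and $A_0'$. ∎

Fix a $1$-Lipschitz cutoff $0\le\zeta\le1$, equal to $1$ on $B_{3\ell}$ and to $0$ outside $B_{4\ell}$. Put
$$\tilde h=\zeta h,\qquad\beta=(\Lambda^{12}\epsilon)^m+e^{-c\ell},$$
with $c>0$ small enough.

**Lemma 4.** There is a polynomial $P$ of degree less than $m$, whose coefficients are vector fields independent of $\epsilon$ and zero outside $B_{2\ell}$, with the following properties.

(i) $\|P(0)-\mathsf K\|_2$ is negligible, and $\|P(s)\|_\infty\lesssim1$ for $0\le s\le\Lambda^{-13}$.

(ii) For each $\epsilon$ in (8), there are a function $\varphi$ and a number $\gamma$, with $\|\varphi\|_\infty+\operatorname{Lip}\varphi+|\gamma|\lesssim1$, such that on $B_{2\ell}$

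$$\mathsf r:=\epsilon^{-1}(T_\epsilon-I)\varphi+\tilde h-\gamma\lesssim\beta,\qquad\nabla T_\epsilon(\varphi+\epsilon\tilde h)-P(\epsilon)\lesssim\beta. \tag{14}$$

*Proof.* For $0\le k<m$, let $\varphi_k\in H^1_0$ solve $-\Delta_\rho\varphi_k=f_k-\hat f_k$, where

$$f_0=h\,1_{B_{5\ell}},\qquad f_k=1_{B_{5\ell-k}}\sum_{j=1}^kA_{j+1}\varphi_{k-j}\quad(k\ge1).$$

We claim that
$$[\varphi_k]_{4m-4k,\,5\ell-k-1}\le\Lambda^{12k+2}.$$
For $k=0$ this is Lemma 2. For $k\ge1$, since $2j+2\le4j$, Lemma 3 and induction give
$$[f_k]_{4m-4k,\,5\ell-k}\le\sum_{j=1}^k\Lambda^{5j+5}\Lambda^{12(k-j)+2}\le2\Lambda^{12k},$$
and Lemma 2 proves the claim.

Set $\varphi=\zeta\sum_{k<m}\epsilon^k\varphi_k$ and $\gamma=\sum_{k<m}\epsilon^k\hat f_k$. On $B_{2\ell}$, set

$$P(s)=\sum_{j+k<m}s^{j+k}A_j'\varphi_k+\sum_{j<m-1}s^{j+1}A_j'h.$$

The bounds on $\varphi$, $\gamma$ and $P(s)$ follow by summing geometric series.

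Apply (12) to $\zeta\varphi_k$ with $j=m-k+1$. For $k<m$, the coefficient of $\epsilon^k$ in $\mathsf r$ is
$$\sigma^2\Delta_\rho\varphi_k+f_k-\hat f_k=(1-\sigma^2)(f_k-\hat f_k).$$
These terms have a negligible sum. The remainders total at most $m\Lambda^7(\Lambda^{12}\epsilon)^m+\mathsf n$. This is the first bound in (14). The second follows from (13), applied to $\zeta\varphi_k$ with $j=m-k$ and to $\tilde h$ with $j=m-1$.

It remains to compare $P(0)=\sigma^21_{B_{2\ell}}\nabla\varphi_0$ with $\mathsf K$. By (9), $\|\nabla\varphi_0-\mathsf K\|_2\le\sqrt M\|h1_{B_{5\ell}^c}\|_2$ is negligible. Interpolating the semigroup between $L^2$ and $L^8$ shows that $\|\phi\|_{L^4(\rho)}\le C$. Test (1) with $\vartheta^2\phi$, where $\vartheta$ is a $1$-Lipschitz cutoff equal to $0$ on $B_\ell$ and to $1$ outside $B_{2\ell}$. This gives

$$\int_{B_{2\ell}^c}|\mathsf K|^2\rho\le C\int_{B_\ell^c}\big(\phi^2+(h-\hat h)^2\big)\rho,$$

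which is negligible by Cauchy–Schwarz and (9). ∎

### C. Proof of Theorem 1: Estimate for Bias

**Comparison of potentials:** Suppose $|W(0)|$, $|\nabla W(0)|$ and $\|\nabla^2W\|$ are at most $H$. For small $s$, put $W_s=-\log G_se^{-W}$. Let $Y$ have density proportional to $g_s(x-y)e^{-W(y)}$. The Hessian of its potential is at least $1/(4s)$, so its Poincaré constant is at most $4s$ [14, Sec. 4.8]. Differentiation gives

$$\nabla W_s(x)=\mathsf E\nabla W(Y)=\frac{x-\mathsf EY}{2s},\qquad\nabla^2W_s(x)=\mathsf E\nabla^2W(Y)-\operatorname{Cov}\nabla W(Y).$$

Thus $\|\nabla^2W_s\|\le2H$, and
$$|\nabla W_s-\nabla W|\le H\,\mathsf E|Y-x|\le H\big(2s|\nabla W_s|+2\sqrt{ds}\big).$$
It follows that $|\nabla W_s-\nabla W|\le C_H\sqrt s(1+|x|)$. Also $|W_s(0)-W(0)|\le C_H\sqrt s$.

Apply this first to $V$, and then to $W=V-\frac12V_\epsilon$, for which $\bar\nu=e^{-W}$. The potentials of $\bar b^2$ and $\bar\pi$ are $2W_{\epsilon/2}$ and $W+W_\epsilon$. Both equal $V+O(\sqrt\epsilon(1+|x|^2))$, with gradient $\nabla V+O(\sqrt\epsilon(1+|x|))$. By (A3), for small $\epsilon$, the measure $\bar\pi$ has uniformly Gaussian tails and $\int\rho^2/\bar\pi\le C$.

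**Spectral gap:** The criterion [17, Theorem 1.4] reads as follows. If a density $q$ and a function $\mathcal V\ge1$ satisfy $\Delta_q\mathcal V\le-c_1\mathcal V+c_21_B$ for a ball $B$, then the Poincaré constant of $q$ is at most $(1+c_2C_B)/c_1$. Here $C_B$ is the Poincaré constant of $q$ restricted to $B$. With $\mathcal V=1+|x|^2$, this bounds the Poincaré constant of $\bar b^2$ uniformly in $\epsilon$.

We next use a two-step variance decomposition, in the spirit of the analysis of the proximal sampler [18]. The law $\bar Q(z,\cdot)$ has covariance at most $2\epsilon I$, so $|\nabla\bar Qf(z)|^2\le\frac2\epsilon\operatorname{Var}_{\bar Q(z,\cdot)}f$. Normalize $\bar\pi$ and $\bar b^2$ by their common mass. Then

$$\operatorname{Var}_{\bar\pi}f=\int\operatorname{Var}_{\bar Q(z,\cdot)}(f)\,\bar b^2dz+\operatorname{Var}_{\bar b^2}(\bar Qf)\le\Big(1+\frac C\epsilon\Big)\langle f,(I-T_\epsilon)f\rangle_{\bar\pi},$$

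because the integral equals $\langle f,(I-T_\epsilon)f\rangle_{\bar\pi}$. Hence $T_\epsilon$ has a spectral gap of at least $c\epsilon$. This gives the existence and uniqueness of $\phi_\epsilon$. By interpolation with $L^\infty$, $T_\epsilon^n$ has norm at most $\sqrt2(1-c\epsilon)^{n/2}$ on zero-mean functions in $L^4(\bar\pi)$. So $\epsilon(I-T_\epsilon)^{-1}$ is uniformly bounded there.

**Comparison with $P$:** Up to an additive constant, $(I-T_\epsilon)(\phi_\epsilon-\varphi)=\epsilon(\mathsf r+h-\tilde h)$. We have $\mathsf r\lesssim\beta$ on $B_{2\ell}$ and $\mathsf r\lesssim1/\epsilon$ everywhere. Therefore $\|\phi_\epsilon-\varphi\|_{L^4(\bar\pi)}\lesssim\beta$, for a suitable choice of the constant in $\phi_\epsilon$.

By (3) and the covariance bound $4\epsilon I$, $|\nabla T_\epsilon f|^2\le\epsilon^{-1}T_\epsilon(f^2)$. Together with $\int\rho^2/\bar\pi\le C$, this gives $\|\nabla T_\epsilon f\|_2\le C\epsilon^{-1/2}\|f\|_{L^4(\bar\pi)}$. It also gives $\nabla T_\epsilon(\varphi+\epsilon\tilde h)\lesssim\epsilon^{-1/2}$ everywhere. Now (9) and (14) imply

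$$\|\mathsf K_\epsilon-P(\epsilon)\|_2\lesssim\epsilon^{-1/2}\beta. \tag{15}$$

**Growing order:** Take $\ell=m=\lfloor\epsilon^{-1/p}\rfloor$. For large $p$ and small $\epsilon$, every bandwidth $j^2\epsilon$ satisfies (8), and its $\beta$ is negligible. By (4), (15) and Lemma 4(i), $\|\mathsf K_{\epsilon,m}-\mathsf K\|_2$ is negligible, as claimed.

**Fixed order:** For a large integer $i$, let $P_i$ be the polynomial of Lemma 4 with $\ell=(i+2)^2$ and with $m+1$ in place of $m$. By (15),
$$\|\mathsf K_\epsilon-P_i(\epsilon)\|_2\le C_m\epsilon^{m+1/4}\qquad\text{for }\epsilon\in[e^{-i-2},e^{-i}].$$
Consecutive intervals overlap in $[e^{-i-2},e^{-i-1}]$. Interpolation at $m+1$ equally spaced points of the overlap shows that the $k$th coefficient of $P_{i+1}-P_i$ has norm at most $C_me^{-i(m+1/4-k)}$.

These bounds are summable for $k\le m$. Hence $P_i$ converges to a polynomial $P_\infty$, with $P_\infty(0)=\mathsf K$ and $\|\mathsf K_\epsilon-P_\infty(\epsilon)\|_2\le C_m\epsilon^{m+1/4}$. Its coefficients do not depend on $m$, by uniqueness of asymptotic expansions. This proves the expansion, and (4) gives the bound on $\mathsf K_{\epsilon,m}-\mathsf K$. ∎

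### D. The Empirical Gain at One Bandwidth

Only (A1)–(A2) are assumed here. Let $\mu$ be the empirical measure and $\ell=4\log^2N$. Fixed powers of $N$ then do not affect negligibility. Set

$$\eta=\frac1{N\epsilon^{d/2}},\quad\theta=\ell^2\eta,\quad r=\sqrt{\ell\epsilon},\quad\delta(x)=\sqrt{\frac{\ell\eta}{\rho(x)}},\quad D=\{x\in B_\ell:\rho(x)>\theta\}.$$

**Lemma 5.** Under (8), there is an event $\Omega$, with $\mathsf P(\Omega^c)$ negligible, on which all particles lie in $B_\ell$, and

$$\mathsf E\Big[1_\Omega\int_D|\mathsf K^{(N)}_\epsilon-P(\epsilon)|^2\,d(\rho+\mu)\Big]\lesssim\beta^2+\eta.$$

Moreover, $\rho(D^c)\lesssim\eta$.

*Proof.* Define
$$\chi=\min\{1,\ (\log(\rho/\theta))_+,\ (\ell-|x|)_+\},\qquad U=\{\chi<1\}.$$
Then $\operatorname{Lip}\chi\lesssim1$, and $\chi=0$ outside $D$. Let $D_j$ and $U_j$ be the $jr$-neighborhoods of $D$ and $U$.

By (8), $V$ varies by $o(1)$ over distances $20r$ in $B_{2\ell}$. On $D_{10}$ we therefore have $1/N\le\rho\le C\epsilon^{-d/2}$ and $cN^{-1/2}\le\delta\le2\ell^{-1/2}$. By (11), the convolutions in (2) and Appendix A can be restricted to distance $r$ with negligible error. It follows that

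$$G_\epsilon\rho\asymp\rho\ \text{ on }D_{10},\qquad\bar b\asymp G_\epsilon\bar\nu\asymp\sqrt\rho\ \text{ on }D_9,\qquad\bar F\asymp1\ \text{ on }D_8.$$

By Lemma 1, $J(z,z')\le C(b(z)^2+b(z')^2)g_\epsilon(z-z')$. So the region $|z-z'|>r$ has negligible $J$-integral, whether one or both variables are integrated. The same holds for $\bar J$. Note also that $\int_D\delta^2\rho\le\ell\eta|B_\ell|\lesssim\eta$.

**Step 1 (Concentration).** By (9), all particles lie in $B_\ell$ except with negligible probability. Since $U_1\subset\{\rho\le3\theta\}\cup B_{\ell-2}^c$, we have $\rho(D^c)\le\rho(U_1)\lesssim\eta$. Bernstein's inequality gives $\mu(U_1)\le2\rho(U_1)+C\ell/N$, except with negligible probability. Then Lemma 1 gives

$$\int_Ub^2\le C\mu(U_1)+\mathsf n\lesssim\eta. \tag{16}$$

Fix $s\in[\epsilon/4,\epsilon]$ and a deterministic $f$ with $|f|\le C\rho^{-k}1_{D_{10}}$, where $k\in\{0,\frac12,1\}$. For $x\in D_9$, the variable $g_s(x-X^i)f(X^i)$ is bounded by $C\epsilon^{-d/2}\rho(x)^{-k}$. Its second moment is at most $C\epsilon^{-d/2}\rho(x)^{1-2k}$. By Bernstein's inequality, with probability at least $1-2e^{-\ell}$,

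$$|G_s(f\mu)(x)-G_s(f\rho)(x)|\le C\delta(x)\rho(x)^{1-k}. \tag{17}$$

The left side is $N^C$-Lipschitz in $x$. A net of $N^{O(1)}$ points thus makes (17) hold throughout $D_9$, except with negligible probability. We apply it in three stages.

- With $f=1_{D_{10}}$, it gives $G_\epsilon\mu=(1+O(\delta))G_\epsilon\rho$ on $D_9$. Thus $\nu=(1+O(\delta))\mu/\sqrt{G_\epsilon\rho}$ there.
- With $f=1_{D_{10}}/\sqrt{G_\epsilon\rho}$, and with this function multiplied by $\tilde h/(1+\|\tilde h\|_\infty)$, it then controls $b$, $G_\epsilon\nu$ and $Q\tilde h$ on $D_8$.
- With $f=1_{D_8}/(\sqrt{G_\epsilon\rho}\;G_\epsilon\bar\nu)$, it then controls $F$ on $D_7$.

Let $\Omega$ be the intersection of all these events. The rest of the proof takes place on $\Omega$, where

$$\frac b{\bar b},\ \frac{G_\epsilon\nu}{G_\epsilon\bar\nu},\ \frac F{\bar F}=1+O(\delta),\qquad Q\tilde h-\bar Q\tilde h\lesssim\delta\qquad\text{on }D_7. \tag{18}$$

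In particular, for $z\in D_1$ and $|z-z'|\le2r$,

$$J(z,z')=(1+O(\delta(z)))\,\bar J(z,z')\asymp\rho(z)\,g_\epsilon(z-z'). \tag{19}$$

**Step 2 (Weak Poincaré inequality).** Write $\langle\cdot,\cdot\rangle_b$ and $\|\cdot\|_b$ for the inner product and norm of $L^2(b^2)$. Put $\operatorname{Var}_bu=\min_{k\in\mathbb R}\|u-k\|_b^2$ and

$$\mathcal E(u,v)=\frac1\epsilon\langle(I-S)u,v\rangle_b=\frac1{2\epsilon}\iint J(z,z')(u(z)-u(z'))(v(z)-v(z'))\,dz\,dz',$$

with $\mathcal E(u)=\mathcal E(u,u)$. We prove an inequality of the type studied in [19]:

$$\operatorname{Var}_bu\le C\,\mathcal E(u)+C\ell^C\eta\,\|u\|_\infty^2. \tag{20}$$

Let $\Gamma(z)=\int g_\epsilon(z-z')(u(z')-u(z))^2dz'$. Cauchy–Schwarz gives $|G_\epsilon u-u|^2\le\Gamma$ and $|\nabla G_\epsilon u|^2\le\Gamma/(2\epsilon)$. By (19), $\int_D\Gamma\rho\le C\epsilon\mathcal E(u)+\mathsf n\|u\|_\infty^2$. Since $\nabla\chi=0$ almost everywhere outside $U$, (A1) gives

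$$\operatorname{Var}_\rho(\chi G_\epsilon u)\le C\mathcal E(u)+C\ell^C\eta\|u\|_\infty^2.$$

Take $k=\int\chi\,(G_\epsilon u)\rho$. On $U^c$ we have $b^2\asymp\rho$ and $(u-k)^2\le2\Gamma+2(\chi G_\epsilon u-k)^2$. On $U$ use (16). This proves (20).

Because $0\le S\le I$, we have $\operatorname{Var}_b(Su)\le\operatorname{Var}_bu-\epsilon\mathcal E(u)$. Also, $S$ does not increase the supremum norm. Iterating with (20), and using $L\epsilon\ge\ell/4$,

$$\operatorname{Var}_b(S^LQ\tilde h)\lesssim(1-\epsilon/C)^L+\eta\lesssim\eta. \tag{21}$$

**Step 3 (Consistency).** As in [6], the residual is estimated in the dual of the energy norm. Take $\varphi,\gamma$ from Lemma 4. Let $\psi=\bar Q\varphi$ on $D_5$ and $\psi=\varphi$ elsewhere. Since $\bar Q\varphi-\varphi\lesssim\sqrt\epsilon$ on $D_5$,

$$\|\psi\|_\infty\lesssim1,\qquad\psi(z)-\psi(z')\lesssim\sqrt\epsilon\quad\text{whenever }|z-z'|\le2r. \tag{22}$$

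Define $\mathcal L(v)=\langle Q\tilde h-\gamma,v\rangle_b-\mathcal E(\psi,v)$, and let $\bar{\mathcal L}$ be its barred version, with the same $\psi$. We claim that, for $\|v\|_\infty\lesssim1$,

$$\mathcal L(v)\lesssim(\beta+\sqrt\eta)\big(\mathcal E(v)^{1/2}+\|v\|_b+\sqrt\eta\big). \tag{23}$$

If $\chi(z)\ne\chi(z')$, one of the two points is in $U$. So (16) gives $\mathcal E(\chi)\lesssim\eta$, and hence $\mathcal E(\chi v)+\mathcal E((1-\chi)v)\lesssim\mathcal E(v)+\eta$. We split $\mathcal L(v)$ into three terms.

- By (16), (22) and Cauchy–Schwarz,
$$\mathcal L((1-\chi)v)\lesssim\eta+\sqrt\eta\,\mathcal E((1-\chi)v)^{1/2}.$$
- By (18), (19), (22) and Cauchy–Schwarz,
$$(\mathcal L-\bar{\mathcal L})(\chi v)\lesssim\Big(\int_D\delta^2\rho\Big)^{1/2}\big(\|v\|_b+\mathcal E(\chi v)^{1/2}\big)+\mathsf n.$$
- On $D$, $\bar S\psi=\bar S\bar Q\varphi+\mathsf n=\bar QT_\epsilon\varphi+\mathsf n$. By (14), therefore,
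$$\bar Q\tilde h-\gamma+\epsilon^{-1}(\bar S-I)\psi=\bar Q\mathsf r+\mathsf n\lesssim\beta\quad\text{on }D.$$
Hence $\bar{\mathcal L}(\chi v)\lesssim\beta\|v\|_b$.

Adding these proves (23).

**Step 4 (Energy estimate).** Put $u=Q\Phi$. Since $h=\tilde h$ at the particles, $u=\epsilon\sum_{n<L}S^nQ\tilde h$. Thus $\|u\|_\infty\lesssim1$ and $\epsilon^{-1}(I-S)u=Q\tilde h-S^LQ\tilde h$. Let $v$ be $u-\psi$ minus its $b^2$-mean. Then

$$\mathcal E(v)=\mathcal L(v)-\langle S^LQ\tilde h,v\rangle_b\lesssim(\beta+\sqrt\eta)\big(\mathcal E(v)^{1/2}+\sqrt\eta\big)$$

by (20), (21) and (23). Therefore

$$\mathcal E(v)\lesssim\beta^2+\eta. \tag{24}$$

**Step 5 (The gain).** We have $\mathsf K^{(N)}_\epsilon=\nabla R(u+\epsilon Q\tilde h)$. Hence, on $D$,

$$\mathsf K_\epsilon^{(N)}-\nabla T_\epsilon(\varphi+\epsilon\tilde h)=\nabla Rv+\epsilon\nabla R(Q\tilde h-\bar Q\tilde h)+(\nabla R-\nabla\bar R)(\psi+\epsilon\bar Q\tilde h)+\mathsf n.$$

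For $x\in D$, the laws $R(x,\cdot)$ and $\bar R(x,\cdot)$ have negligible mass and first moment outside $B(x,r)$. Inside this ball, by (18), their densities are comparable to $g_{\epsilon/2}(x-\cdot)$ and have ratio $1+O(\delta(x))$. The covariance formula, (18) and (22) show that the second and third terms are $\lesssim\delta(x)$. For the first term, the same formula gives

$$|\nabla Rv(x)|^2\lesssim\frac1\epsilon\iint_{B(x,r)^2}g_{\epsilon/2}(x-z)\,g_{\epsilon/2}(x-z')\,(v(z)-v(z'))^2\,dz\,dz'+\mathsf n.$$

Integrate over $x\in D$ against $\rho+\mu$ and use (10). On $D_2$ we have $G_{\epsilon/4}(\rho+\mu)\le CG_\epsilon(\rho+\mu)\le C\rho$. By (19), the integral is therefore $\lesssim\mathcal E(v)+\mathsf n$. The lemma follows from (14), (24) and $\mathsf E\int_D\delta^2d(\rho+\mu)\lesssim\eta$. ∎

### E. Proof of Theorem 2 and of the Estimate for Variance

Keep $\ell=4\log^2N$. For large $p$, condition (5) puts every bandwidth $j^2\epsilon$ in the range (8). Let $P$ be the polynomial of Lemma 4 of some order $m'\le\ell$, and put $P_*=\sum_{j\le m}w_jP(j^2\epsilon)$. Then $\|P_*\|_\infty\lesssim1$. So $\|P_*\|_\infty\le\kappa$ for large $p$, and $\Pi_\kappa$ does not increase the distance to $P_*$.

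Let $D$ and $\eta$ correspond to the smallest bandwidth, which has the smallest $D$ and the largest $\eta$. Let $\Omega$ be the intersection of the $m$ events of Lemma 5. There are three contributions to $\|\mathsf K^{(N)}_{\epsilon,m}-P_*\|_N$.

- On $\Omega$ and inside $D$, Lemma 5 and $|w_j|\le2$ give a contribution $\lesssim(\Lambda^{12}m^2\epsilon)^{m'}+\sqrt\eta$.
- Formula (3) and the definition of $\Phi$ always give $\|\mathsf K^{(N)}_{\epsilon,m}\|_\infty\lesssim\epsilon^{-1}(1+\max_i|X^i|)^{M+1}$. On $\Omega$, the error is therefore $\lesssim\min\{\kappa,\epsilon^{-1}\}$ everywhere. So $D^c$ contributes $\lesssim\min\{\kappa,\epsilon^{-1}\}\sqrt\eta$.
- The same bound on the gain has fourth moment $\lesssim N\epsilon^{-4}$, by (9). By Cauchy–Schwarz, $\Omega^c$ contributes a negligible amount.

Consequently,

$$\|\mathsf K^{(N)}_{\epsilon,m}-P_*\|_N\lesssim(\Lambda^{12}m^2\epsilon)^{m'}+\min\{\kappa,\epsilon^{-1}\}\sqrt\eta. \tag{25}$$

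For Theorem 2, take $m'=m$. Then $P_*=P(0)$ by (4), and $\|P(0)-\mathsf K\|_N=\sqrt2\,\|P(0)-\mathsf K\|_2$ is negligible. Both $\Lambda^{12}m^2$ and the factor hidden in (25) are bounded by fixed powers of $\log N$. This gives (6) for large $p$. With the parameters of part 2, the first term in (6) is at most $1/N$, which gives (7).

For the variance estimate in Theorem 1, take $m'=\lfloor\ell\rfloor$. The first term in (25) is then negligible. So is $\|\mathsf K_{\epsilon,m}-P_*\|_N$, by (15). ∎

### F. Proof of Proposition 1

Let $n=\lfloor\frac18\log N\rfloor$ and $a=c_0N^{-1/2}$. For $s\in\{-1,1\}^n$, put

$$f_s(y)=a\sum_{k=1}^ns_k\cos((n+k)y),\qquad\rho_s(x)\propto(1+f_s(x_1))\,e^{-|x|^2/2}.$$

On the strip $|\operatorname{Im}y|\le1$ we have $|f_s|\le ane^{2n}\le\frac12$. So the $j$th derivative of $\log(1+f_s)$ is at most $j!$ on $\mathbb R$. Hence (A1)–(A3) hold with $M$ depending only on $d$.

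By symmetry $\hat h=0$. The gain $\mathsf K_s$ has one nonzero component, the first, which at $x_1=y$ equals

$$\frac{e^{y^2/2}}{1+f_s(y)}\int_y^\infty z\,(1+f_s(z))\,e^{-z^2/2}\,dz.$$

Integration by parts shows that each cosine contributes $O(a/n)$ to the integral. Since $a^2n^2=O(a)$, this component is $1-f_s(y)+O(a)$ for $|y|\le\pi$.

Given $\hat{\mathsf K}$, let $\hat s_k$ be the sign of the coefficient of $\cos((n+k)x_1)$ in $1-\hat{\mathsf K}_1$ on $[-\pi,\pi]^d$. On this cube $\rho_s\ge c$. With $d_H$ the Hamming distance, Bessel's inequality gives

$$a\sqrt{d_H(\hat s,s)}\le C\|\hat{\mathsf K}-\mathsf K_s\|_{L^2(\rho_s)}+Ca.$$

If $s$ and $s'$ differ in one coordinate, then $\rho_s/\rho_{s'}=1+O(a)$. The two $N$-sample laws have relative entropy $O(Na^2)$, and hence total variation distance at most $1/2$ for small $c_0$. Under this condition, Assouad's lemma [20, Theorem 2.12] provides an $s$ with $\mathsf E_sd_H(\hat s,s)\ge n/4$.

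As $d_H\le n$, it follows that $\mathsf E_s\sqrt{d_H(\hat s,s)}\ge\sqrt n/4$. For large $N$, therefore,
$$\mathsf E_s\|\hat{\mathsf K}-\mathsf K_s\|_{L^2(\rho_s)}\ge ca\sqrt n\ge c'\sqrt{\log N/N}.\qquad∎$$
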